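\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathop{\mathrm E}\nolimits}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Qb}{Q_{\mathrm{bit}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\one}{\mathbf{1}}

\title{The Coalition's Effect below $2m$-wise Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradwohl, Reingold, Yadin and Yehudayoff showed that if $n$ players have $2m$-wise independent signals, then eliminating a bounded number of them leaves no coalition of at most $m$ players with a noticeable effect on a given bounded function. We ask how many players can stay, in the worst case, when the signals are only $k$-wise independent, for fixed $m$ and $k<2m$.

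For unrestricted alphabets, a constant fraction must leave when $k=2m-1$. The number that can stay is $\Theta((n^{k-m}\log n)^{1/(m-1)})$ when $m<k\le 2m-2$, and is less than $m$ when $k\le m$.

For fair bits the parity of $m$ matters. Let $2\le k\le 2m-3$, and let the thresholds defining a noticeable effect be sufficiently small constants. Then the number that can stay is $n^{\lfloor k/2\rfloor/(m-1)+o(1)}$ if $m$ is even and $k<m$, and is polynomially larger in every other case. With such thresholds, the exact order for pairwise independent fair bits and even $m\ge4$ is $(n\log n)^{1/(m-1)}$.
\end{abstract}

\section{Introduction}

Many arguments about large games rest on the fact that a few players know almost nothing about a collective outcome. This cannot hold for every small coalition, since the outcome may be the signal of a dictator. One can hope, however, to set some players aside so that it holds for every small coalition of those who stay.

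Consider an election, and a pollster who interviews $m$ voters. We would like a long list of voters such that no choice of $m$ names from the list is likely to change the pollster's forecast by much. If the votes are sufficiently independent, then the list can include all but a bounded number of the $n$ voters. This paper is about the length of the list when they are not.

\paragraph{Previous Work}
Al-Najjar and Smorodinsky \cite{AS00} bounded the number of individually pivotal players when the signals are independent. Gradwohl, Reingold, Yadin and Yehudayoff \cite{GRYY} (henceforth GRYY) obtained such a bound from pairwise independence. Extending a result of Gradwohl and Reingold, they deduced an elimination theorem: under $2m$-wise independence, removing at most $8m/(p\alpha^2)$ players leaves no coalition of size at most $m$ that moves the expected outcome by more than $\alpha$ with probability more than $p$. Their proof treats disjoint coalitions as pairwise independent players, and so uses the full hypothesis. We know of no earlier study of elimination under less independence.

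Our arguments draw on extremal combinatorics. R\"odl and \v{S}i\v{n}ajov\'a \cite{RS94} found the order of the smallest independence number of a partial Steiner system; see also \cite{AKPSS,DLR95}. Alon and R\"odl \cite{AR05} built Ramsey colorings by superposing random copies of a graph with few independent sets, and we use their idea for hypergraphs. We count independent sets by the method of Kleitman and Winston \cite{KW82}, following its use for Sidon sets and their generalizations \cite{KLRS15,DKLRS18}, and by hypergraph containers \cite{BMS15,ST15}.

\paragraph{Our Results}
We fix $m$ and $k$, and bound the number of players that can stay in the worst case over $k$-wise independent signals. The hypothesis of GRYY cannot be relaxed at all: for $k=2m-1$, a constant fraction of the players may have to leave. For $m<k\le2m-2$ and unrestricted alphabets, the number that can stay has order exactly $(n^{k-m}\log n)^{1/(m-1)}$. For $k\le m$ it is less than $m$. These results come from a reduction, in both directions, to known facts about set systems.

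Most of our work concerns fair bits, where the set system cannot be prescribed freely. Let $2\le k\le2m-3$ and $d=\lfloor k/2\rfloor$. We show that $\Omega((n^d\log n)^{1/(m-1)})$ players can always stay, so even pairwise independence saves polynomially many. If $m$ is even, $k<m$, and $p,\alpha$ are small constants, then we construct examples matching this bound within a logarithmic factor, and within a constant factor for $k\le3$. For all other $m$ and $k$ in this range, we show that the exponent $d/(m-1)$ can be improved for every fixed $p$ and $\alpha$. For small fixed $p$, the improvement disappears once $\alpha$ is a small multiple of $1/\log n$.

\paragraph{Organization}
Section~\ref{sec:main} gives the definitions, the formal results, and the facts we quote. Section~\ref{sec:stay} relates pivotal coalitions to sparse set systems and treats general alphabets. Section~\ref{sec:bits} proves the results on fair bits.

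\section{Definitions and Main Results}
\label{sec:main}

\subsection{Definitions}

Let $S$ be a finite set, let $X=(X_1,\ldots,X_n)$ be a random element of $S^n$, and let $f:S^n\to[-1,1]$. We write $X_T=(X_i)_{i\in T}$ for $T\subseteq[n]$, and identify $f$ with the random variable $f(X)$. The signals $X_i$ are \emph{$k$-wise independent} if any $k$ of them are independent. They are \emph{fair bits} if each is uniform on $\{-1,1\}$.

\begin{definition}[Pivotal and quiet sets]
As in \cite{GRYY}, a set $T\subseteq[n]$ is \emph{$(p,\alpha)$-pivotal} if
$$\Pr\Big[\big|\E[f\mid X_T]-\E[f]\big|>\alpha\Big]>p.$$
A set $U\subseteq[n]$ is \emph{quiet} if none of its subsets of size at most $m$ is $(p,\alpha)$-pivotal.
\end{definition}

\begin{definition}[Number of players that can stay]
Let $Q=Q(n,m,k,p,\alpha)$ be the largest $u$ such that a quiet set of size $u$ exists for every finite $S$, every $k$-wise independent $X$, and every $f:S^n\to[-1,1]$. Define $\Qb$ in the same way, with the signals restricted to fair bits.
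\end{definition}

Clearly $Q\le\Qb$. Theorem 2.7 of \cite{GRYY} says that $Q\ge n-8m/(p\alpha^2)$ when $k\ge2m$.

Throughout, $m$ and $k<2m$ are fixed, $n$ is sufficiently large, and
$$d=\lfloor k/2\rfloor .$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and may change between occurrences. Constants hidden in asymptotic notation may depend on all fixed parameters. Logarithms are natural.

\subsection{Main Results}

The first theorem covers every $k<2m$ when the alphabet is unrestricted.

\begin{theorem}
\label{thm:general}
Fix $m\ge2$ and $0<p,\alpha<1$.
\begin{enumerate}
\item If $k=2m-1$, then $Q=\Omega(n)$ and $\Qb\le n-\lfloor n/m\rfloor$.
\item If $m<k\le2m-2$, then $Q=\Theta\big((n^{k-m}\log n)^{1/(m-1)}\big)$.
\item If $k\le m$, then $Q\le m-1$.
\end{enumerate}
\end{theorem}

Over a fixed alphabet, with arbitrary marginals, $k-m$ can be replaced by the larger number $d$.

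\begin{theorem}
\label{thm:bounded}
Fix $2\le k\le2m-2$, $0<p,\alpha<1$, and a finite set $S$. For every $k$-wise independent $X\in S^n$ and every $f:S^n\to[-1,1]$ there is a quiet set of size $\Omega(n)$ if $k=2m-2$, and of size $\Omega\big((n^d\log n)^{1/(m-1)}\big)$ if $k\le2m-3$.
\end{theorem}

\subsection{Example}
\label{sec:example}

Form $\lfloor n/m\rfloor$ disjoint blocks of $m$ players, and let $X\in\{-1,1\}^n$ be uniform subject to all blocks having the same product. Let $f$ be that product. Any $2m-1$ players include at most one full block, so their signals are independent. Each block determines $f$, and hence must lose a player. Thus $\Qb\le n-\lfloor n/m\rfloor$ for $k=2m-1$.

No linear example of this kind can force out much more than half of the players. Suppose that $X_i=(-1)^{\langle a,h_i\rangle}$ and $f=(-1)^{\langle a,v\rangle}$, where $a\in\F_2^r$ is uniform, the $h_i$ are distinct, and $v\ne0$. A random hyperplane through $0$ that avoids $v$ contains at least $(n-1)/2$ of the $h_i$ on average, and these players are jointly independent of $f$. The examples in the next theorems are therefore built differently.

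\subsection{Results for Fair Bits}

\subsubsection{$k$-wise Independence -- Negative Results}

\begin{theorem}
\label{thm:negative}
Fix $2\le k\le2m-3$ and $0<p<4^{-m}$.
\begin{enumerate}
\item If $m$ is even, $k<m$ and $0<\alpha\le c$, then $\Qb=O\big(n^{d/(m-1)}\log n\big)$.
\item For every $0<\alpha<4^{-m}$, possibly depending on $n$,
$$\Qb\le C\big(n^{d/(m-1)}+ne^{-c/\alpha}\big).$$
For $\alpha=c/\log n$, $\Qb$ is both $\Omega\big((n^d/\log^2n)^{1/(m-1)}\big)$ and $O\big(n^{d/(m-1)}\big)$.
\end{enumerate}
\end{theorem}

\subsubsection{$k$-wise Independence -- Positive Result}

Both conditions on $m$ and $k$ in the first part of Theorem~\ref{thm:negative} are necessary.

\begin{theorem}
\label{thm:positive}
Fix $2\le k\le2m-3$ and $0<p,\alpha<1$. If $m$ is odd or $k\ge m$, then
$$\Qb=\Omega\big(n^{d/(m-1)+cp^2\alpha^2}\big).$$
\end{theorem}

\subsubsection{Pairwise Independence}

For pairwise and three-wise independence the bounds are more precise.

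\begin{theorem}
\label{thm:pairwise}
Fix $m\ge3$, $k\in\{2,3\}$ and $0<p,\alpha\le c$.
\begin{enumerate}
\item If $m$ is even, then $\Qb=\Theta\big((n\log n)^{1/(m-1)}\big)$.
\item If $m$ is odd, then $\Qb$ is both $\Omega\big(n^{1/(m-1)+cp^2\alpha^2}\big)$ and $O\big(n^{1/(m-1)+C\alpha}\big)$.
\end{enumerate}
\end{theorem}

The proofs also bound the size of an almost $m$-wise independent subfamily, a question that involves no function $f$.

\begin{corollary}
\label{cor:sub}
Fix $2\le k<m$ with $m$ even, and $0<\eta\le c$. Any $n$ fair bits that are $k$-wise independent contain a subfamily of size $\Omega((n^d\log n)^{1/(m-1)})$ in which every product of between $1$ and $m$ distinct bits has expectation in $[-\eta,\eta]$. There are examples in which every such subfamily has size $O(n^{d/(m-1)}\log n)$, and size $O((n\log n)^{1/(m-1)})$ if $k\le3$.
\end{corollary}

Two gaps remain for fair bits. We do not determine the power of $\log n$ when $m$ is even and $4\le k<m$. Nor do we determine the exact exponent for fixed $\alpha$ in the range of Theorem~\ref{thm:positive}; for $k\ge4$ we do not even know that it is less than $1$.

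\subsection{Preliminaries}

Write $\norm{g}^2=\E[g^2]$ and $x_+=\max\{x,0\}$. For a vector of signs, $\chi_A$ is the product of the coordinates in $A$. For a subset $A$ of an abelian group, $\Sigma A$ is the sum of its elements. Given a family $H$ of sets, a set is \emph{$H$-free} if it contains no member of $H$, and $\Delta_i(H)$ is the largest number of members containing a common $i$-set. We use the following results.

\begin{fact}[Duke, Lefmann and R\"odl \cite{DLR95}]
\label{fact:dlr}
Let $m\ge3$, and let $H$ be a family of $m$-subsets of $V$, any two of which share at most one point. If $\Delta_1(H)\le t^{m-1}$ and $t\ge C$, then there is an $H$-free set of size at least $c(|V|/t)(\log t)^{1/(m-1)}$.
\end{fact}

\begin{fact}[R\"odl and \v{S}i\v{n}ajov\'a \cite{RS94}]
\label{fact:rs}
For $2\le s<m$ there is a family $H$ of $m$-subsets of $[n]$ with $\Delta_s(H)\le1$ whose free sets all have size $O((n^{m-s}\log n)^{1/(m-1)})$.
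\end{fact}

\begin{fact}[Container lemma; see {\cite[Section 3]{BMS18}}]
\label{fact:cont}
Let $H$ be a nonempty family of $m$-subsets of $V$, and let $b,r$ be positive integers with $\Delta_i(H)\le(b/|V|)^{i-1}|H|/r$ for all $i\in[m]$. There is a map $\Phi$, whose values are subsets of $V$ of size at most $|V|-2^{-m(m+1)}r$, such that every $H$-free set $I$ has a subset $F$ with $|F|\le(m-1)b$ and $I\setminus F\subseteq\Phi(F)$.
\end{fact}

\begin{fact}[Kleitman and Winston; see {\cite[Lemma 1]{Sam15}}]
\label{fact:kw}
Let $\beta\in[0,1]$ and $\rho\ge\max\{s,e^{-\beta s}n\}$, where $s$ is a positive integer. Suppose that in a graph on at most $n$ vertices, every set $R$ with $|R|\ge\rho$ spans at least $\beta\binom{|R|}2$ edges. Then the graph has at most $\binom ns\binom\rho s$ independent sets of size $2s$.
\end{fact}

\begin{fact}[Fox, Lov\'asz and Sauermann {\cite[Theorem 1.5]{FLS18}}]
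\label{fact:fls}
For every prime $\ell$ and $m\ge3$ there is $C_0\ge1$ with the following property. Let $R\subseteq G=\F_\ell^r$ and $0<\varepsilon<1$. If $x_1+\cdots+x_m=0$ has at least $\varepsilon|G|$ solutions in $R^m$ that pairwise differ in every coordinate, then it has at least $\varepsilon^{C_0}|G|^{m-1}$ solutions in $R^m$.
\end{fact}

We also use the sunflower lemma \cite{ER60}: among more than $j!\,L^j$ distinct $j$-sets there are $L$ whose pairwise intersections all coincide.

\section{The Number of Players That Can Stay}
\label{sec:stay}

We show that every pivotal coalition contains a member of a family with few overlaps. We start with the free sets of such families.

\subsection{Warm-Up: Sparse Families}

A family $H$ of nonempty subsets of an $n$-set, each of size at most $m$, is \emph{$(D,\Lambda)$-sparse} if for every $j\le m$, each set of size $(j-D)_+$ lies in at most $\Lambda$ members of size $j$. By shrinking or extending a given set, we see that for $0\le i\le j$,
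\begin{equation}
\label{eq:codeg}
\text{each $i$-set lies in at most $\Lambda n^{(j-D-i)_+}$ members of size $j$.}
\end{equation}
The next lemma is the standard sampling and deletion argument; compare \cite{RS94,DLR95}.

\begin{lemma}
\label{lem:sparse}
Let $H$ be $(D,\Lambda)$-sparse, where $1\le D\le m-1$ and $1\le\Lambda\le n/(2m)$.
\begin{enumerate}
\item There is an $H$-free set of size at least $\frac12\big(n^D/(2m\Lambda)\big)^{1/(m-1)}$.
\item If $D\le m-2$ and $\Lambda$ is fixed, there is one of size $\Omega\big((n^D\log n)^{1/(m-1)}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep each point independently with probability $u/n$, where $1\le u\le n$. By (\ref{eq:codeg}), the expected number of surviving members of size $j$ is at most $\Lambda u/n$ if $j\le D$, and at most $\Lambda u^j/n^D$ otherwise. For $u=(n^D/(2m\Lambda))^{1/(m-1)}$ both bounds are at most $u/(2m)$. Deleting a point from each surviving member proves the first part.

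For the second part, take $t=n^{1/(4m^2)}$ and $u=tn^{D/(m-1)}$. In expectation, $O(ut^{m-1})$ members of size $m$ survive, as do $O(t^{m-1})=o(u)$ smaller members. For $2\le i<m$, the expected number of surviving pairs of members of size $m$ that share exactly $i$ points is
$$O(ut^{m-1})\cdot n^{(m-D-i)_+}\Big(\frac un\Big)^{m-i}
\le O(ut^{m-1})\cdot\max\Big\{\frac un,\frac{u^{m-2}}{n^D}\Big\}
=O\big(ut^{2m}n^{-1/(m-1)}\big)=o(u).$$
By the inequalities of Markov and Chebyshev, some outcome has at least $u/2$ points and satisfies these three estimates. Delete a point from each smaller member and each such pair. Then delete all points whose degree exceeds twice the average. What remains is a family of $m$-sets on $\Omega(u)$ points, with maximum degree $O(t^{m-1})$, in which two members share at most one point. Fact~\ref{fact:dlr} gives a free set of size $\Omega((u/t)(\log t)^{1/(m-1)})$, as required.
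\end{proof}

\subsection{Reducing Arbitrary Signals to a Sparse Family}

\begin{lemma}
\label{lem:arb}
If $X$ is $k$-wise independent and $m<k<2m$, then there is a $(k-m,\,2^m/(p\alpha^2))$-sparse family whose free sets are quiet.
\end{lemma}

\begin{proof}
For $|A|\le k$ put
$$f_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\E[f\mid X_{A'}].$$
If $|W|\le k$, then the signals in $W$ are independent, and $(f_A)_{A\subseteq W}$ is the Hoeffding decomposition of $\E[f\mid X_W]$. That is, these functions are orthogonal and sum to $\E[f\mid X_W]$. It follows that $\E[ff_A]=\norm{f_A}^2$, and that $f_A\perp f_{A'}$ whenever $A\ne A'$ and $|A\cup A'|\le k$.

Let $H$ consist of the sets $A$ with $1\le|A|\le m$ and $\norm{f_A}^2>p\alpha^2/2^m$. If $T$ is pivotal and $|T|\le m$, then
$$\sum_{\emptyset\ne A\subseteq T}\norm{f_A}^2=\norm{\E[f\mid X_T]-\E[f]}^2>p\alpha^2,$$
so $T$ contains a member of $H$.

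Let $D=k-m$, and consider the members of size $j$ that contain a given set of size $(j-D)_+$. Any two have a union of size at most $j+D\le k$, so their functions $f_A$ are orthogonal. Summing over these members,
$$0\le\Big\|f-\sum_Af_A\Big\|^2\le1-\sum_A\norm{f_A}^2 .$$
Hence there are at most $2^m/(p\alpha^2)$ of them.
\end{proof}

\subsection{Reducing Signals from a Fixed Alphabet to a Sparse Family}

With a small alphabet, the players common to two coalitions can be absorbed into the function. They then use up none of the independence. For $a\in S^A$, put
$$\psi_{A,a}=\prod_{i\in A}\big(\one[X_i=a_i]-\Pr[X_i=a_i]\big).$$
For fair bits this is $\pm2^{-|A|}\chi_A$. Let $H(g,\eta)$ be the family of sets $A$, with $1\le|A|\le m$, such that $|\E[g\psi_{A,a}]|>\eta$ for some $a\in S^A$.

\begin{lemma}
\label{lem:bdd}
Let $X\in S^n$ be $2d$-wise independent, where $d\ge1$, and let $q=|S|$. If $\norm g\le1$, then $H(g,\eta)$ is $(d,q^m/\eta^2)$-sparse. For $g=f-\E[f]$ and $\eta=p\alpha/(2q)^m$, its free sets are quiet.
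\end{lemma}

\begin{proof}
Fix $j\le m$ and a set $J$ of size $(j-d)_+$. Choose a witness $a$ for each member $A\supseteq J$ of size $j$, and sort these members into at most $q^m$ classes according to $a_J$. The sets $A\setminus J$ are distinct and have size at most $d$. By $2d$-wise independence, the functions $\psi_{A\setminus J,a_{A\setminus J}}$ are orthogonal, and they have norm at most $1$. Within a class, each has inner product more than $\eta$, in absolute value, with the single function $g\psi_{J,a_J}$, whose norm is at most $1$. By Bessel's inequality, the class has at most $1/\eta^2$ members.

For the second claim, let $T$ be a free set with $|T|\le m$. The indicator of $X_T=a$ is a combination of the functions $\psi_{A,a_A}$, $A\subseteq T$, with coefficients in $[0,1]$. Since $\E[g]=0$,
$$\E\big|\E[g\mid X_T]\big|=\sum_{a\in S^T}\big|\E[g\cdot\one[X_T=a]]\big|\le q^m2^m\eta=p\alpha.$$
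Thus $T$ is not pivotal.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
We have $\norm{f-\E[f]}\le1$. Combine Lemma~\ref{lem:bdd} with the first part of Lemma~\ref{lem:sparse} if $d=m-1$, and with the second part if $d\le m-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The lower bounds follow from Lemmas~\ref{lem:sparse} and~\ref{lem:arb}. The upper bound for $k=2m-1$ was shown in Section~\ref{sec:example}.

For the other upper bounds we use the secret sharing scheme of Benaloh and Leichter \cite{BL88}. Let $H$ be a nonempty family of $m$-sets, any two of which have a union of size greater than $k$. Choose a uniform sign $\sigma$. Independently for each $T\in H$, choose signs $(r_{T,i})_{i\in T}$ uniformly subject to having product $\sigma$. Give player $i$ the signal $(r_{T,i})_{T\ni i}$, and let $f=\sigma$.

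A set of $k$ players contains at most one member $T$ of $H$. The signs belonging to $T$ are uniform and independent, because $\sigma$ is uniform. From every other member the players miss a sign, so the remaining signs they see are uniform and independent even given $\sigma$ and the signs of $T$. Hence the signals are $k$-wise independent. Every member of $H$ determines $f$, so every quiet set is $H$-free.

For $k\le m$, take all $m$-sets. For $m<k\le2m-2$, take the family of Fact~\ref{fact:rs} with $s=2m-k$. Two of its members have a union of size at least $2m-s+1=k+1$, and $m-s=k-m$.
\end{proof}

\section{Fair Bits}
\label{sec:bits}

In this section $2\le k\le2m-3$, so $1\le d\le m-2$.

\subsection{From Sums in a Group to Signals}

A \emph{template} consists of a finite abelian group $G$, an element $v\in G$, and an $n$-set $B\subseteq G$ in which distinct subsets of the same size $j\le d$ have distinct sums. Its family is
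$$H=\{T\subseteq B:|T|=m,\ \Sigma T=v\}.$$
This family is $(d,1)$-sparse. More generally, for $j\ge d$, at most $n^{j-d}$ subsets of $B$ of size $j$ have any given sum. Let $P_H(u)$ be the probability that a uniformly random $u$-subset of $B$ is $H$-free.

A template may have very large free sets. The next lemma only needs them to be rare.

\begin{lemma}
\label{lem:mix}
Suppose that a template and a positive integer $K$ satisfy $\binom nuP_H(u)^K<1$. Then $\Qb<u$ whenever $p<4^{-m}$ and $\alpha<4^{-m}/K$.
\end{lemma}

\begin{proof}
As in \cite{AR05}, choose independent uniform bijections $\phi_1,\ldots,\phi_K:[n]\to B$. By a union bound, we can fix them so that every set of $u$ players contains a set $T$ with $\phi_j(T)\in H$ for some $j$. We will make all such sets $T$ pivotal.

Choose, uniformly and independently, an index $j\in[K]$, a character $\gamma$ of $G$, and a complex number $z$ with $|z|=1$. Given these, let $X_1,\ldots,X_n$ be independent signs, where $X_i$ has mean $\frac12\mathrm{Re}\big(z\gamma(\phi_j(i))\big)$. Define
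$$\xi=\mathrm{Re}\big(z^m\gamma(v)\big),\qquad f(x)=\E[\xi\mid X=x].$$
Then $|f|\le1$ and $\E[f]=0$. Expanding the real parts gives
\begin{equation}
\label{eq:expand}
\E[\chi_A\mid j,\gamma,z]=4^{-|A|}\sum_{A'\subseteq A}z^{|A'|-|A\setminus A'|}\,
\gamma\big(\Sigma\phi_j(A')-\Sigma\phi_j(A\setminus A')\big).
\end{equation}
A term survives averaging over $z$ and $\gamma$ only if $\phi_j(A')$ and $\phi_j(A\setminus A')$ have equal sizes and equal sums. This is impossible for $1\le|A|\le2d+1$. So the $X_i$ are $(2d+1)$-wise independent fair bits, and $2d+1\ge k$.

Now let $|T|=m$, and multiply (\ref{eq:expand}) for $A=T$ by $\xi$. Only $A'=\emptyset$ and $A'=T$ survive averaging over $z$. After averaging over $\gamma$, each contributes $\frac124^{-m}\one[\Sigma\phi_j(T)=v]$. Hence
$$\E[f\chi_T]=\E[\xi\chi_T]=\frac{4^{-m}}K\cdot\big|\{j:\phi_j(T)\in H\}\big|.$$
If this is nonzero, then some value $x$ of $X_T$ satisfies $|\E[f\mid X_T=x]|\ge4^{-m}/K>\alpha$. All conditional means lie in $[-\frac12,\frac12]$, so that value has probability at least $4^{-m}>p$. Thus $T$ is pivotal.
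\end{proof}

We mostly use the \emph{BCH template}. Let $\F$ be a field of characteristic $2$ with $n<|\F|\le2n$, let $G=\F^d$, and let $B$ consist of $n$ of the vectors $(x,x^3,\ldots,x^{2d-1})$ with $x\ne0$. Any $2d$ of these vectors are linearly independent over $\F_2$ (see \cite{ABI86}). So this is a template for every choice of $v$, and $|G|\le(2n)^d$.

\subsection{Counting Free Sets}

\begin{lemma}
\label{lem:count}
Fix $0<\kappa\le1/2$. Let $H$ be the family of a template, and let $\delta,\lambda\ge n^{-1/(2m^2)}$ satisfy $\delta\le1-\kappa$ and $\lambda\le1$. Suppose that every $R\subseteq B$ with $|R|\ge\delta^2n$ contains at least $\lambda|R|^m/n^d$ members of $H$. Then
$$P_H(u)\le\delta^{u/2}\qquad\text{whenever}\qquad C_1(n^d/\lambda)^{1/(m-1)}\log(1/\delta)\le u\le n,$$
where $C_1$ depends only on $m$ and $\kappa$.
\end{lemma}

\begin{proof}
Put $w=(n^d/\lambda)^{1/(m-1)}$. Consider a set $R\subseteq B$ with $|R|\ge\delta n$, and put $\theta=|R|/w$. Then
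$$\theta\ge n^{1-d/(m-1)-1/m^2}\ge n^{1-d/(m-2)}\ge1.$$
Among the members of $H$ inside $R$, choose a maximal subfamily $H'$ with $\Delta_1(H')\le\lceil\theta^{m-1}\rceil$. If at least $\kappa|R|$ points attain this degree, then $|H'|\ge\kappa|R|\theta^{m-1}/m$. Otherwise, the points of smaller degree form a set of size at least $(1-\kappa)|R|\ge\delta^2n$. By maximality, all members of $H$ inside this set belong to $H'$, and there are at least $\lambda(|R|/2)^m/n^d=2^{-m}|R|\theta^{m-1}$ of them. In both cases,
$$|H'|\ge2^{-m}\kappa|R|\theta^{m-1}.$$
For $2\le i\le m$ we have $(m-d-i)_+\le(m-i)(1-d/(m-2))$, so (\ref{eq:codeg}) gives $\Delta_i(H')\le\theta^{m-i}$. Also $\Delta_1(H')\le2\theta^{m-1}$. Therefore Fact~\ref{fact:cont} applies to $H'$ with
$$V=R,\qquad b=\lceil w\rceil,\qquad r=\lfloor2^{-m-1}\kappa|R|\rfloor.$$
Fix the resulting map $\Phi_R$ for each $R$.

Given an $H$-free set $I$, start with $R=B$. While $|R|\ge\delta n$, take the subset $F\subseteq I$ supplied by Fact~\ref{fact:cont}, and replace $(I,R)$ by $(I\setminus F,\Phi_R(F))$. Each step shrinks $R$ by a constant factor, so there are at most $L=O(\log(1/\delta))$ steps. Thus every free set contains disjoint, possibly empty, sets $F_1,\ldots,F_L$, of total size at most $t=(m-1)bL$, which determine a set of size less than $\delta n$ containing all its other elements. Note that $t=O(w\log(1/\delta))=o(n)$.

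List a random $u$-set in random order, and write $u=At$, where $A\ge10$. There are at most $\sum_{s\le t}\binom usL^s\le(eAL)^t$ choices for the positions of $F_1,\ldots,F_L$. Given the elements in those positions, the probability that all the others fall in the set they determine is at most
$$\Big(\frac{\delta n}{n-t}\Big)^{u-t}\le\delta^{0.9(u-t)}\le\delta^{0.8u}.$$
Hence $P_H(u)\le\big((eAL)^{1/A}\delta^{0.8}\big)^u$. Since $\log(1/\delta)\ge\kappa$ and $L=O(\log(1/\delta))$, we have $(eAL)^{1/A}\le\delta^{-0.3}$ once $A$ exceeds a constant depending on $m$ and $\kappa$.
\end{proof}

\subsection{$k$-wise Independence -- Negative Results}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
For the first part, write $m=2h$. Since $k<m$, we have $h\ge d+1$. Take the BCH template with $v=0$, put $\delta=n^{-1/(2m^2)}$, and let $R\subseteq B$ have size at least $\delta^2n$. By Cauchy--Schwarz, at least
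$$\binom{|R|}h^2\Big/(2n)^d\ge c|R|^m/n^d$$
ordered pairs of $h$-subsets of $R$ have equal sums. At most $hn^{m-d-1}$ of these pairs intersect: after choosing the first set and a common element, the other $h-1\ge d$ elements of the second set have a prescribed sum. This is negligible, because $|R|^m/n^d\ge n^{m-d-1/m}$. The union of a disjoint pair is a member of $H$, and each member arises at most $2^m$ times.

So Lemma~\ref{lem:count} applies with $\kappa=1/2$ and a constant $\lambda$. It gives $P_H(u)\le n^{-u/(4m^2)}$ for $u=\lceil Cn^{d/(m-1)}\log n\rceil$. Now apply Lemma~\ref{lem:mix} with $K=4m^2$.

For the second part, take the BCH template in which $v$ is the most frequent sum of an $m$-subset of $B$. Then $|H|\ge\binom nm/(2n)^d\ge2\lambda n^{m-d}$ for a constant $\lambda=\lambda(m)\in(0,1)$. Each point lies in at most $n^{m-d-1}$ members, so every set of at least $(1-\lambda)n$ points contains at least $\lambda n^{m-d}$ members. Lemma~\ref{lem:count}, with $\kappa=\lambda/2$ and $\delta=1-\kappa$, gives $P_H(u)\le e^{-\kappa u/2}$ for $u\ge Cn^{d/(m-1)}$.

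Let $K$ be the largest integer smaller than $4^{-m}/\alpha$, so that $K\ge4^{-m}/(2\alpha)$. Then
$$\binom nuP_H(u)^K\le\Big(\frac nu\,e^{1-\kappa K/2}\Big)^u<1$$
provided that also $u>ne^{1-\kappa K/2}$. Lemma~\ref{lem:mix} yields the stated upper bound, which is trivial if no such $u\le n$ exists. The lower bound for $\alpha=c/\log n$ follows from Lemma~\ref{lem:bdd} and the first part of Lemma~\ref{lem:sparse}, with $\Lambda=O(\log^2n)$.
\end{proof}

\subsection{$k$-wise Independence -- Positive Result}

Lemma~\ref{lem:sparse} samples players independently. To do better, we let the signals choose the sample, so that pivotal coalitions are less likely to survive. We do this by comparing two independent profiles of signals, a device from the share-size bound of Kilian and Nisan (see \cite{BGK20}).

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Put $g=(f-\E[f])/2$, so that $|g|\le1$ and $\E[g]=0$. Define
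$$a_A=\E[g\chi_A],\qquad b_A=\E[\chi_A],\qquad \eta=\frac{p\alpha}{2^{m+1}},\qquad\varepsilon=\frac{\eta^2}{2^{m+3}}.$$
If $T$ is pivotal and $|T|\le m$, then $g$ has inner product more than $p\alpha/2$ with the sign of $\E[g\mid X_T]$. That sign is a combination of the $\chi_A$, $A\subseteq T$, with coefficients in $[-1,1]$. So $|a_A|>\eta$ for some nonempty $A\subseteq T$.

Let $H_0$ consist of the sets $A$ with $1\le|A|<m$ and $a_A^2+b_A^2>\varepsilon$. Let $H_1$ consist of the $m$-sets $T$ with $|a_T|>\eta$ that contain no member of $H_0$. Every $(H_0\cup H_1)$-free set is quiet. Lemma~\ref{lem:bdd}, applied to $g$ and to the constant function $1$, shows that both families are $(d,O(1))$-sparse.

Let $\mu$ be the law of $X$. Then $\mu_\pm=(1\pm g)\mu$ are probability distributions, under which $\chi_A$ has mean $b_A\pm a_A$. We define a random vector of signs $Y$.
\begin{itemize}
\item If $k\ge m$, draw $X'\sim\mu_+$ and $X''\sim\mu_-$ independently, and put $Y_i=X_i'X_i''$. Then $\E[\chi_A(Y)]=b_A^2-a_A^2=-a_A^2$ for $1\le|A|\le m$.
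\item Otherwise $m$ is odd. Choose a uniform sign $\sigma$, draw $X',X''$ independently from $\mu_\sigma$, and put $Y_i=-X_i'X_i''$. Then $\E[\chi_A(Y)]=(-1)^{|A|}(a_A^2+b_A^2)$.
\end{itemize}
In both cases $\E[\chi_T(Y)]\le-\eta^2$ for $T\in H_1$, and $|\E[\chi_A(Y)]|\le\varepsilon$ for $A\notin H_0$ with $1\le|A|<m$.

Put $\rho=(1-\varepsilon)/2\ge1/4$. All but $O(1)$ players satisfy $\Pr[Y_i=1]\ge\rho$. For $T\in H_1$, on the other hand,
$$\Pr[Y_i=1\text{ for all }i\in T]=2^{-m}\sum_{A\subseteq T}\E[\chi_A(Y)]
\le2^{-m}\Big(1-\frac{7\eta^2}8\Big)\le\rho^me^{-\eta^2/2},$$
where the last step uses $(1-\varepsilon)^m\ge e^{-2m\varepsilon}\ge e^{-\eta^2/8}$.

We amplify this saving. Set
$$L=\Big\lfloor\frac{\log n}{4m^2}\Big\rfloor,\qquad
u=\big(n^de^{\eta^2L/4}\big)^{1/(m-1)},\qquad \pi=\frac u{n\rho^L}.$$
Then $\pi\le(4e)^Ln^{-1/(m-1)}\le1$. Draw $L$ independent copies of $Y$, take the players whose coordinate is $1$ in all of them, and keep each of these independently with probability $\pi$. The expected number of players kept is at least $(1-o(1))u$. The expected number of surviving members of $H_1$ is
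$$O\big(n^{m-d}\pi^m\rho^{mL}e^{-\eta^2L/2}\big)=O\big(ue^{-\eta^2L/4}\big)=o(u).$$
For $H_0$ we use only the final sampling step. The expected number of its surviving members is
$$O\big(1+(n\pi)^{m-1}/n^d\big)=O\big(4^{mL}e^L\big)=O\big(n^{1/(2m)}\big)=o(u).$$
Delete a player from each surviving member. For some outcome, this leaves a quiet set of size at least
$$(1-o(1))u=\Omega\big(n^{d/(m-1)+\eta^2/(16m^3)}\big).\qedhere$$
\end{proof}

\subsection{Pairwise Independence}

Here $d=1$, so any $n$ distinct group elements can serve as $B$. For even $m$ we sharpen Lemma~\ref{lem:count} by adapting the argument for Sidon sets in \cite{KLRS15}. Repeated sums are controlled by the disjointness and sunflower method of Erd\H{o}s and Tetali \cite{ET90}.

\begin{lemma}
\label{lem:sharp}
Let $m=2h\ge4$, and take the BCH template with $d=1$ and $v=0$. For a suitable $C$ and $s=\lceil C(n\log n)^{1/(m-1)}\rceil$, we have $P_H(4s)\le n^{-s/(4m^2)}$.
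\end{lemma}

\begin{proof}
Let $z_1,\ldots,z_{4s}$ be independent uniform elements of $B$, and let $\mathcal E$ be the event that they are distinct and form an $H$-free set. Since $s=o(\sqrt n)$, we have $P_H(4s)\le2\Pr[\mathcal E]$.

First expose $z_1,\ldots,z_{2s}$. A \emph{cluster} is a sequence of $3m$ disjoint subsets of $[2s]$, of a common size between $1$ and $m-2$, over which the $z_i$ have equal sums. Since $(2s)^{m-2}\le n^{1-1/m}$, the expected number of clusters is at most
$$m(2s)^{3m(m-2)}n^{-(3m-1)}\le m/n^2\le1/n.$$
Clusters on disjoint sets of indices occur independently. So there are $\lceil s/(3m^2)\rceil$ disjoint clusters with probability at most $n^{-s/(3m^2)}$.

Condition on distinct values $z_1,\ldots,z_{2s}$ for which this does not happen. A maximal collection of disjoint clusters then covers fewer than $s$ indices, so some $s$ indices contain no cluster. Let $Z$ be the set of values at these indices. Each element of $G$ is the sum of at most $M=(m-2)!\,(3m)^{m-2}$ subsets of $Z$ of size $m-2$. Otherwise $3m$ of these subsets would form a sunflower, and removing their common part would give a cluster.

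Define a graph $\Gamma$ on $B\setminus Z$ by joining distinct $x,y$ when $x+y$ is the sum of an $(m-2)$-subset of $Z$. Let $R$ be a set of at least $\rho=n^{1-1/m}$ vertices. By Cauchy--Schwarz, the equation
$$x+\Sigma A=y+\Sigma A',\qquad x,y\in R,\quad A,A'\subseteq Z,\quad|A|=|A'|=h-1,$$
has at least $|R|^2\binom s{h-1}^2/(2n)\ge c|R|^2s^{m-2}/n$ solutions. At most $|R|s^{m-3}$ of them have $A\cap A'\ne\emptyset$, and at most $2^mM|R|$ of the others have $x=y$. Both counts are negligible, because $|R|s/n\to\infty$. Each remaining solution gives an edge of $\Gamma$, and each edge arises at most $2^mM$ times. Thus $R$ spans at least $\beta\binom{|R|}2$ edges, where $\beta=cs^{m-2}/n$ and $c$ does not depend on $C$.

Choose $C$ so that $\beta s\ge\log n$. On $\mathcal E$, the elements $z_{2s+1},\ldots,z_{4s}$ form an independent set of size $2s$ in $\Gamma$. By Fact~\ref{fact:kw}, this has conditional probability at most
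$$\frac{(2s)!}{n^{2s}}\binom ns\binom\rho s\le4^sn^{-s/m}.$$
Altogether, $P_H(4s)\le2\big(n^{-s/(3m^2)}+4^sn^{-s/m}\big)\le n^{-s/(4m^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairwise}]
The lower bounds are cases of Theorems~\ref{thm:bounded} and~\ref{thm:positive}. For even $m$, the upper bound follows from Lemmas~\ref{lem:sharp} and~\ref{lem:mix}, with $u=4s$ and $K=16m^2$.

For odd $m$, let $\ell$ be a prime divisor of $m$. Take $G=\F_\ell^r$ with $n\le|G|\le mn$, any $n$-set $B\subseteq G$, and $v=0$. Let $C_0$ be the constant of Fact~\ref{fact:fls}, and let $K$ be the largest integer smaller than $4^{-m}/\alpha$. Since $\alpha\le c$, we may assume that $K\ge10C_0m^2$. Put
$$\delta=n^{-2/K},\qquad\lambda=n^{-5C_0/K},$$
and note that both are at least $n^{-1/(2m^2)}$.

Let $R\subseteq B$ have size at least $\delta^2n$. As $\ell$ divides $m$, every constant tuple in $R^m$ sums to zero. By Fact~\ref{fact:fls}, at least $(\delta^2/m)^{C_0}n^{m-1}$ tuples in $R^m$ sum to zero. At most $m^2|G|^{m-2}$ of them have a repeated entry. So $R$ contains at least $\lambda n^{m-1}\ge\lambda|R|^m/n$ members of $H$.

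Lemma~\ref{lem:count} now gives $P_H(u)\le n^{-u/K}$ for some
$$u=O\big(n^{(1+5C_0/K)/(m-1)}\log n\big)=O\big(n^{1/(m-1)+C\alpha}\big),$$
and Lemma~\ref{lem:mix} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
For the first claim, apply Lemmas~\ref{lem:bdd} and~\ref{lem:sparse} to $H(1,2^{-m}\eta)$. For the second, take the signals constructed for even $m$ in Theorems~\ref{thm:negative} and~\ref{thm:pairwise}. There $G$ has characteristic $2$, $v=0$ and $K\le16m^2$. For $|T|=m$, equation (\ref{eq:expand}) gives
$$\E[\chi_T]=\frac{4^{-m}}K\binom m{m/2}\cdot\big|\{j:\phi_j(T)\in H\}\big|.$$
So every set of $u$ players contains a set $T$ with $\E[\chi_T]>\eta$, provided that $\eta\le4^{-m}/(16m^2)$.
\end{proof}

\end{document}
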